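# Solving Robust Markov Decision Processes Without Support Assumptions: Anytime Algorithms and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. Meggendorfer, Weininger and Wienhöft gave anytime algorithms, which maintain correct and converging bounds on the value, for uncertainty sets that are closed and have constant support. We remove the support assumption. Our algorithms handle *all* closed uncertainty sets, for long-run average reward, total reward and stochastic shortest path, in both optimization directions. They access the sets only by linear optimization, possibly with some successors forbidden. The main case is long-run average reward, where we turn approximate discounted values into exact certificates even if the adversary has no optimal policy. We also show that forbidding successors is necessary, that infinite total cost cannot always be confirmed in finite time, and that the average-reward result fails for $s$-rectangular uncertainty.

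## 1 Introduction

**Robust Markov Decision Processes.** RMDPs (Iyengar 2005; Nilim and El Ghaoui 2005) model planning when transition probabilities are only known to lie in given sets. Value iteration approximates their undiscounted values, but an iterate does not reveal its own error. An *anytime algorithm* reports an interval that always contains the value and shrinks to it, and so comes with a stopping criterion.

**Uncertainty Sets.** Meggendorfer, Weininger and Wienhöft (2025, Thm. 4), henceforth MWW, give anytime algorithms for closed uncertainty sets in which all distributions have the same support. Their algorithms are *implicit*: they never build the underlying stochastic game. Constant support fails as soon as a ball around an estimated distribution is large enough to switch off a transition, and MWW ask what can be done without it.

**Objectives.** We treat long-run average reward (LRA), total reward (TR) and stochastic shortest path (SSP). The table lists the uncertainty sets for which, to our knowledge, implicit algorithms with a stopping criterion were available without assumptions on the chain structure.

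| Objective | Previously | This paper |
|---|---|---|
| LRA, max or min | closed constant-support (MWW) | all closed sets |
| TR, min | closed constant-support (MWW) | all closed sets |
| TR, max | closed constant-support or polytopic (MWW); closed, if all values are finite (Heck et al. 2026) | all closed sets |
| SSP | closed constant-support or polytopic (MWW) | all closed sets |

The first two rows include polytopes. This confirms MWW's conjecture that these objectives can be solved without enumerating supports.

**Technical Contribution.** A certificate for a bound must satisfy infinitely many inequalities exactly, and an approximation of the value usually violates some of them. We repair the approximation in two steps. We *merge* nearby entries, and then *bend* the vector by a piecewise linear function with a small kink at every remaining entry. The kinks create slack proportional to the differences between entries, however small these are. For LRA, the two bounds require merging at different scales. Both scales occur among at most $|S|$ candidates, so the algorithm tries them all.

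**Algorithm Overview.** Algorithm 1 solves LRA (Theorem 1). On polytopic and constant-support models we also bound its number of rounds (Theorem 2). Algorithm 2 solves TR, even under $s$-rectangular uncertainty, and extends to SSP (Theorem 3). Theorem 4 rules out three natural strengthenings.

**Related Work.** The closest work after MWW is by Heck et al. (2026), who solve maximizing TR with finite values for all closed sets, using a modified Bellman operator. That case of Theorem 3 is theirs. They do not treat LRA, and Theorem 4(a) shows that their oracle does not suffice for it.

For LRA, Grand-Clément, Petrik and Vieille (2023) prove that the agent has a memoryless optimal policy and that normalized discounted values converge. They leave a stopping criterion open. Wang and Atia (2026) study gain–bias equations that restrict the adversary to faces of its uncertainty sets. A solution certifies the value, but it need not exist, and their planner assumes that it does. Polytopic models can be solved through an explicit finite game (Chatterjee et al. 2024; Křetínský, Meggendorfer and Weininger 2023), which may be exponentially large.

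Several ingredients are known. Guessing and then verifying a bound is the principle of optimistic value iteration (Hartmanns and Kaminski 2020). Our certificates are variants of the multichain optimality inequalities (Puterman 1994, Ch. 9), and strict one-step inequalities go back to Everett (1957). Boros et al. (2010) separate states at large gaps of a potential. Our contribution is the construction of certificates by merging and bending, and the proof that it succeeds for every closed set.

## 2 Preliminaries

We write $\mathcal D(X)$ for the distributions on $X$, $p\cdot v=\sum_t p(t)v(t)$ with $0\cdot\infty=0$, and $\|\cdot\|$ for the maximum norm. Vectors are compared entrywise, and scalars are added entrywise.

**Robust MDP.** An RMDP has a set $S$ of $n$ states, finite nonempty action sets $A(s)$, rewards $r(s,a)\ge0$, and nonempty uncertainty sets $\mathcal P(s,a)\subseteq\mathcal D(S)$. It is *closed* if all uncertainty sets are closed. In state $s_t$ the agent picks $a_t$, possibly at random, and receives $r_t=r(s_t,a_t)$. The environment then picks $p_t\in\mathcal P(s_t,a_t)$, and $s_{t+1}$ is drawn from $p_t$. Both policies may depend on the history.

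In an *$s$-rectangular* RMDP, the environment instead picks a tuple $(p_a)_{a\in A(s)}$ from a compact convex set, without seeing the current action. We use this variant only where we say so.

**Objectives.** The TR payoff is $\sum_t r_t$, and the LRA payoff is $\liminf_N\frac1N\sum_{t<N}r_t$. For SSP we are given a nonempty set $F$ of absorbing states with reward $0$. The payoff is the total reward if $F$ is reached, and $\infty$ otherwise.

The agent either maximizes or minimizes the expected payoff, and the environment does the opposite. The value $V(s)$ is the corresponding $\sup\inf$ or $\inf\sup$. A policy of the maximizer *guarantees* a vector $\ell$ if, from each $s$ and against every opponent, the expected payoff is at least $\ell(s)$. Guarantees $u$ of the minimizer are defined dually. Such guarantees imply $\ell\le V\le u$, whichever role the agent has.

**Access to Uncertainty Sets.** Given $s$, $a$, $v\in\mathbb R^S$ and $X\subseteq S$, a *query* returns the exact value
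$$\min\{p\cdot v: p\in\mathcal P(s,a),\ \operatorname{supp}(p)\subseteq X\}$$
and some minimizer. It returns $\infty$ if no $p$ qualifies. A query is *plain* if $X=S$. An algorithm is *implicit* if it learns about the uncertainty sets only through queries.

A query is the usual inner problem of robust value iteration with some coordinates fixed to zero. For a polytope it is a linear program, and under constant support it reduces to plain queries. For a maximizing agent, the Bellman operator is
$$Tv(s)=\max_{a\in A(s)}\Big(r(s,a)+\min_{p\in\mathcal P(s,a)}p\cdot v\Big),$$
and for a minimizing agent $\max$ and $\min$ are exchanged. Two queries per state-action pair suffice to evaluate $T$, also on vectors with entries $+\infty$.

**Problem Statement.** We seek algorithms of the following kind.

**Definition 1 (Anytime Algorithm).** An anytime algorithm outputs, in rounds $k=1,2,\dots$ of finite length, vectors $L_k\le V\le U_k$ that both converge to $V$ in $[0,\infty]^S$.

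At states of finite value, this is the definition of MWW. At states of infinite value, MWW set $L=\infty$ by a preliminary graph analysis. This step remains available on their models, but Theorem 4(b) shows that it has no general counterpart.

## 3 Certificates for Long-Run Average Reward

For LRA we scale the rewards into $[0,1]$ and let the agent maximize. Minimization is handled after Lemma 1.

**Definition 2 (Certificates).** Let $\ell,u,h\in\mathbb R^S$. The pair $(\ell,h)$ is a *lower certificate* if every state $s$ has an action $a$ such that all $p\in\mathcal P(s,a)$ satisfy both

- **(L1)** $p\cdot\ell\ge\ell(s)$, and
- **(L2)** $r(s,a)+p\cdot h\ge h(s)+\ell(s)$.

The pair $(u,h)$ is an *upper certificate* if for every $(s,a)$ some $p\in\mathcal P(s,a)$ satisfies one of

- **(U1)** $p\cdot u<u(s)$, or
- **(U2)** $\operatorname{supp}(p)\subseteq\{t:u(t)=u(s)\}$ and $r(s,a)+p\cdot h\le h(s)+u(s)$.

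Either property can be checked with two queries per state-action pair. The witnessing actions and distributions form memoryless deterministic policies.

**Lemma 1 (Soundness – Proof in App. A).** *The agent policy of a lower certificate guarantees $\ell$. The environment policy of an upper certificate guarantees $u$, even if the payoff is defined with $\limsup$.*

For a minimizing agent, we maximize the rewards $1-r$. By the $\limsup$ clause, certificates for that problem give $1-u\le V\le1-\ell$ for the original one.

**Challenges.** The next example shows why certificates are hard to find. It is a variant of Example 1 of MWW and Proposition 3.2 of Grand-Clément, Petrik and Vieille (2023).

**Example 1 (The Two Bounds Need Different Partitions).** State $s$ has reward $1$. It moves to $t$ with probability $p$, moves to $\top$ with probability $q$, and stays otherwise, where $(p,q)$ ranges over
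$$K=\{(p,q):0\le p\le\tfrac12,\ p^3\le q\le\tfrac12\}.$$
The states $t$ and $\top$ are absorbing, with rewards $0$ and $1$. Then $V(s)=V(t)=0$, but no environment policy attains $V(s)$.

Every discounted value is larger at $s$ than at $t$. Yet any $\ell$ with $\ell(s)>\ell(t)$ violates (L1) at $(p,p^3)$ for small $p$. A lower certificate must therefore erase this difference.

An upper certificate needs the difference. If $u(s)=u(t)<u(\top)$, then (U1) fails at $s$, and (U2) allows only $p=q=0$, which forces $u(s)\ge1$. So grouping states by their true values does not work for both bounds.

## 4 Merging and Bending

**Merging.** Let $\emptyset\ne X\subseteq S$, $x\in\mathbb R^X$ and $\theta\ge0$. Sort $X$ by $x$, and cut between neighbours whose entries differ by more than $\theta$. We call the resulting blocks $B_1,\dots,B_m$, in increasing order, a *cut partition* of $x$. As $\theta$ varies, at most $n$ partitions arise. Put $y_j=\min_{s\in B_j}x(s)$, and $y(s)=y_j$ for $s\in B_j$. Thus $y\le x$.

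**Bending.** For $0<\eta\le1$ and $s\in B_j$, define
$$b^\pm(s)=y_1+\sum_{i<j}(1+\eta)^{\pm(n-i)}(y_{i+1}-y_i).$$
Then $b^+$ is a concave function of $y$, and $b^-$ is a convex one. The level sets of both are exactly the blocks. If $n\eta\le1$, then $(1+\eta)^n\le1+2n\eta$ and $(1+\eta)^{-n}\ge1-n\eta$. With $D=y_m-y_1$, this gives
$$y-n\eta D\le b^-\le y\le b^+\le y+2n\eta D.\tag{1}$$

**Lemma 2 (Bending – Proof in App. B).** *Let $\kappa=\eta/8$. Suppose that $z\in\mathbb R^X$ satisfies*
$$\big|(y(t)-y(s))-(z(t)-z(s))\big|\le\kappa\,|z(t)-z(s)|\tag{2}$$
*whenever $s$ and $t$ lie in different blocks. Then each $s\in X$ has a number $\alpha_s\ge1$ such that, for every $t$ in another block and $d=z(t)-z(s)$,*
$$b^+(t)-b^+(s)\le\alpha_s(d-\kappa|d|),\qquad b^-(t)-b^-(s)\ge\alpha_s^{-1}(d+\kappa|d|).$$

In particular, a bent approximation eventually satisfies exact inequalities with respect to its unknown limit.

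**Corollary 1 (Bending a Convergent Sequence – Proof in App. B).** *Fix $\eta$ and let $x_k\to z$ in $\mathbb R^X$. For all large $k$, the level sets of $z$ form a cut partition of $x_k$. For this partition, the merged vectors converge to $z$, and for all large $k$ there are $\alpha_s\ge1$ such that, for all $s,t\in X$,*
$$b^+(t)-b^+(s)\le\alpha_s(z(t)-z(s)),\qquad b^-(t)-b^-(s)\ge\alpha_s^{-1}(z(t)-z(s)).$$

## 5 Anytime Algorithms for All Closed RMDPs

**Long-Run Average Reward.** Each round of Algorithm 1 solves one discounted problem approximately, and then tests all merged and bent versions of the result.

```
Algorithm 1: Anytime algorithm for LRA
1  L ← 0, U ← 1
2  for k = 1, 2, ... do
3     λ ← 2^(−k)
4     find h ∈ [0,1/λ]^S with ‖Th − (1+λ)h‖ ≤ λ;  x ← λh
5     for all η ∈ {2^(−1),...,2^(−k)} and all cut partitions of x do
6        ℓ ← b⁻ − η;  u ← b⁺ + η
7        if (ℓ,h) is a lower certificate then L ← max(L,ℓ)
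8        if (u,h) is an upper certificate then U ← min(U,u)
9     output (L,U)
```

The map $h\mapsto Th/(1+\lambda)$ is a contraction of $[0,1/\lambda]^S$, so iterating it from $0$ implements Line 4 in $O(k2^k)$ updates. Any other discounted solver can be used instead. Lines 5–8 add at most $4nk$ queries per state-action pair.

**Theorem 1 (Anytime Algorithm for LRA).** *For every closed RMDP, Algorithm 1 is an implicit anytime algorithm for LRA. More precisely, fix $\eta=2^{-j}\le1/n$ with $j\ge1$. Every sufficiently late round finds a lower certificate $(\ell,h)$ and an upper certificate $(u,h)$ with*
$$\ell\ge x-(n+2)\eta,\qquad u\le x+(2n+1)\eta.\tag{3}$$
*Their witnesses are memoryless deterministic $(3n+3)\eta$-optimal policies for the two players.*

*Proof Sketch – Full Proof in App. C.* We argue along subsequences of rounds. For the lower bound, we merge states whose entries in $x$ have the same limit, and apply Corollary 1. For the upper bound, we merge only states whose entries in $h=x/\lambda$ stay at bounded distance. Consider the environment's best reply to $h$. By Lemma 2, either it satisfies (U1), or its probability of leaving the current block tends to zero. In the second case, closedness provides a limit distribution that stays in the block and satisfies (U2). ∎

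**Number of Rounds.** Say that an RMDP has *granularity* $\mu\in(0,1]$ if each $\mathcal P(s,a)$ lies in the convex hull of a subset $E(s,a)\subseteq\mathcal P(s,a)$ in which all positive probabilities are at least $\mu$. Polytopic models have positive granularity, by taking the vertices. So do closed constant-support models, by compactness.

**Theorem 2 (Round Bound – Proof in App. C).** *If a closed RMDP has granularity $\mu$, then certificates satisfying (3) are found in every round $k\ge n\log_2\frac{32n}{\mu\eta}$. Hence precision $\varepsilon\le1$ is reached after $O\big(n\log\frac{2n}{\mu\varepsilon}\big)$ rounds. The algorithm does not need to know $\mu$.*

For rational polytopes given by inequalities, $\log(1/\mu)$ is polynomial in the input size. The number of rounds is then polynomial in the input size and $\log(1/\varepsilon)$. The running time can still be exponential if Line 4 uses value iteration.

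**Total Reward and Stochastic Shortest Path.** For TR, value iteration supplies lower bounds, and bending turns them into upper bounds. The set $X$ below is a guess for the states of finite value.

```
Algorithm 2: Anytime algorithm for TR
1  U ← ∞
2  for k = 1, 2, ... do
3     x ← T^(2^k)(0)
4     for all η ∈ {2^(−1),...,2^(−k)}, all nonempty X = {s : x(s) ≤ c},
          and all cut partitions of x restricted to X do
5        u ← b⁺ on X, and ∞ elsewhere
6        if Tu ≤ u then U ← min(U,u)
7     output (x,U)
```

For SSP the roles are reversed. Algorithm 2 with slightly increased rewards supplies upper bounds, and $b^-$ turns them into lower bounds.

**Theorem 3 (Anytime Algorithms for TR and SSP – Proof in App. D).** *For every closed RMDP and either optimization direction, Algorithm 2 is an implicit anytime algorithm for TR, and its extension in App. D is one for SSP. Algorithm 2 is also an anytime algorithm for TR in $s$-rectangular RMDPs, given access to their Bellman operator on $[0,\infty]^S$.*

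## 6 Limits of Anytime Algorithms

One might hope to use only plain queries, to recognize infinite values in finite time, or to extend Theorem 1 to $s$-rectangular uncertainty. None of these is possible in the query model.

**Theorem 4 (Impossibility – Proof in App. E).** *Consider deterministic implicit algorithms whose bounds are correct on all closed models of the respective kind, whichever minimizers the queries return.*

*(a) There is a three-state RMDP with LRA value $V(s)\le2/3$, and a way of answering plain queries, such that every algorithm using only plain queries has $U_k(s)\ge1$ for all $k$.*

*(b) There is a three-state RMDP with minimizing TR value $V(s)=\infty$ on which every algorithm has $L_k(s)<\infty$ for all $k$.*

*(c) There is a four-state $s$-rectangular RMDP with rewards in $\{0,1\}$ on which every algorithm for LRA has $L_k(s)\le0$ and $U_k(s)\ge1$ for all $k$.*

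*All uncertainty sets involved are convex and semialgebraic. The state $s$ has a single action, and the claims hold even if everything but its uncertainty set is given explicitly.*

## 7 Conclusion

Closedness of the uncertainty sets suffices for implicit anytime algorithms for LRA, TR and SSP. For LRA, this relies on queries that can forbid successors and on the uncertainty being independent across actions. We have not implemented the algorithms, and we give no bound on the number of rounds for models without positive granularity.

## A Soundness of Certificates – Lemma 1

Under any policies, the variables $h(s_{t+1})-p_t\cdot h$ are bounded martingale differences, so their averages tend to $0$ almost surely. By telescoping,
$$\frac1N\sum_{t<N}\big(p_t\cdot h-h(s_t)\big)\to0\quad\text{almost surely.}\tag{4}$$

**Lower Certificates.** Let the agent play the witnessing actions. By (L1), $\ell(s_t)$ is a bounded submartingale. It converges almost surely to some $\ell_\infty$ with $\mathbb E[\ell_\infty]\ge\ell(s_0)$. Averaging (L2) along the play and using (4) gives $\liminf_N\frac1N\sum_{t<N}r_t\ge\ell_\infty$ almost surely.

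**Upper Certificates.** Let the environment play one fixed witness for each $(s,a)$. Witnesses of (U2) satisfy $p\cdot u=u(s)$. Hence $u(s_t)$ is a bounded supermartingale, and its limit satisfies $\mathbb E[u_\infty]\le u(s_0)$.

Only finitely many witnesses of (U1) are used, so there is $c>0$ such that each of them lowers $u$ by at least $c$ in expectation. The expected number of steps that use them is therefore at most $(\max u-\min u)/c$. Almost surely, (U2) thus holds at all but finitely many steps. Averaging it and using (4) gives $\limsup_N\frac1N\sum_{t<N}r_t\le u_\infty$. ∎

## B Details for Section 4

### Bending – Lemma 2

Put $\sigma=\sqrt{1+\eta}$. Since $\kappa\le1/8$,
$$\Big(\frac{1+\kappa}{1-\kappa}\Big)^2=1+\frac{4\kappa}{(1-\kappa)^2}\le1+\eta,$$
and hence $1+\kappa\le\sigma(1-\kappa)$.

For $s\in B_j$, let $\alpha=\alpha_s=\sigma(1+\eta)^{n-j}\ge1$. The weights $(1+\eta)^{n-i}$ are at most $\alpha/\sigma$ for $i\ge j$, and at least $\alpha\sigma$ for $i<j$. By (2), $y(t)-y(s)$ has the sign of $d$, and its absolute value lies between $(1-\kappa)|d|$ and $(1+\kappa)|d|$.

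If $d>0$, only weights with $i\ge j$ occur between $s$ and $t$. So
$$b^+(t)-b^+(s)\le\frac\alpha\sigma(1+\kappa)d\le\alpha(1-\kappa)d,\qquad b^-(t)-b^-(s)\ge\frac\sigma\alpha(1-\kappa)d\ge\frac{(1+\kappa)d}{\alpha}.$$
If $d<0$, only weights with $i<j$ occur. So
$$b^+(t)-b^+(s)\le-\alpha\sigma(1-\kappa)|d|\le-\alpha(1+\kappa)|d|,\qquad b^-(t)-b^-(s)\ge-\frac{(1+\kappa)|d|}{\alpha\sigma}\ge-\frac{(1-\kappa)|d|}{\alpha}.$$
These are the claimed inequalities. ∎

### Bending a Convergent Sequence – Corollary 1

Let $\theta$ be half the smallest positive difference between entries of $z$, or $\theta=1$ if $z$ is constant. For large $k$, cutting $x_k$ at $\theta$ gives the level sets of $z$. The merged vectors converge to $z$, so (2) eventually holds. For states in different blocks, apply Lemma 2 and drop the term $\kappa|d|$. For states in the same block, both sides are zero. ∎

## C Details for Long-Run Average Reward

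**Notation.** Consider one round and a cut partition of $x=\lambda h$. For a state $s$ with block $B$ and a distribution $p$, put $d(t)=h(t)-h(s)$ and
$$I(p)=\sum_{t\in B}p(t)d(t),\qquad O(p)=\sum_{t\notin B}p(t)d(t),\qquad M(p)=\sum_{t\notin B}p(t)|d(t)|.$$
Thus $p\cdot h-h(s)=I(p)+O(p)$.

Line 4 says that $\|Th-h-x\|\le\lambda$. Call $a$ *greedy* if it attains the maximum in $Th(s)$. Then
$$r(s,a)+p\cdot h-h(s)\ge x(s)-\lambda\quad\text{for greedy }a\text{ and all }p\in\mathcal P(s,a),\tag{5}$$
$$r(s,a)+p\cdot h-h(s)\le x(s)+\lambda\quad\text{for all }a\text{ and all minimizers }p\in\mathcal P(s,a)\text{ of }p\cdot h.\tag{6}$$
Every candidate $\ell$ satisfies $\ell\le x-\eta\le x-\lambda$. By (5), **greedy actions always satisfy (L2)**.

If (2) holds with $z=x$, then Lemma 2 gives, for every distribution $p$,
$$p\cdot u-u(s)\le\alpha_s\lambda\big(O(p)-\kappa M(p)\big),\qquad p\cdot\ell-\ell(s)\ge\alpha_s^{-1}\lambda\big(O(p)+\kappa M(p)\big).\tag{7}$$

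### Anytime Algorithm for LRA – Theorem 1

All reported bounds are correct by Lemma 1. Certificates satisfying (3) have $u-\ell\le(3n+3)\eta$, which yields both convergence and the claim about policies. It remains to show that they are found.

Suppose that infinitely many rounds fail to find such a pair of certificates. Index the quantities of round $k$ by $k$. By compactness, there is a subsequence of failing rounds along which:

1. $x_k$ converges to some $g\in[0,1]^S$;
2. each state $s$ has an action $\pi(s)$ that is greedy in all these rounds;
3. each difference $h_k(t)-h_k(s)$ converges in $[-\infty,\infty]$;
4. for each $(s,a)$, chosen minimizers of $p\cdot h_k$ converge to an element of $\mathcal P(s,a)$.

We show that all late rounds of this subsequence succeed, which is a contradiction.

**Step 1: The Lower Certificate.** Multiply (5) by $\lambda_k$ and let $k\to\infty$. This gives $p\cdot g\ge g(s)$ for all $p\in\mathcal P(s,\pi(s))$.

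Partition $S$ into the level sets of $g$. By Corollary 1, the algorithm tries this partition for all large $k$, and
$$p\cdot\ell-\ell(s)\ge\alpha_s^{-1}\big(p\cdot g-g(s)\big)\ge0$$
holds simultaneously for all $p\in\mathcal P(s,\pi(s))$. So $\pi(s)$ satisfies (L1), and it satisfies (L2) because it is greedy. Eventually $y\ge x_k-\eta$, and then (1) gives $\ell\ge x_k-(n+2)\eta$.

**Step 2: The Partition for the Upper Certificate.** Write $s\sim t$ if the limit in item 3 is finite. This is an equivalence relation. Choose $C$ such that $|h_k(t)-h_k(s)|\le C$ for all $s\sim t$ and all $k$ in the subsequence.

For inequivalent states the distance tends to $\infty$. So for large $k$, two states are equivalent exactly when their entries in $h_k$ are within $C$ of each other. Cutting $x_k$ at $\theta=C\lambda_k$ therefore yields the classes of $\sim$.

For this partition, $0\le x_k-y\le C\lambda_k$. With $z=x_k$, the left side of (2) is thus at most $C\lambda_k$, while the right side is $\kappa\lambda_k|h_k(t)-h_k(s)|$. Hence (2) and (7) hold for large $k$. By (1), the candidate $u_k$ satisfies
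$$x_k-C\lambda_k+\eta\le u_k\le x_k+(2n+1)\eta.\tag{8}$$

**Step 3: The Upper Certificate.** Fix $(s,a)$, let $B$ be the class of $s$, and let $p_k\to p$ be the minimizers from item 4. Write $I_k,O_k,M_k$ for $I(p_k),O(p_k),M(p_k)$ in round $k$. By (6),
$$r(s,a)+I_k+O_k\le x_k(s)+\lambda_k.\tag{9}$$
Since $|I_k|\le C$, this implies $O_k\le C+2$.

If $p_k$ satisfies (U1) for all large $k$, we are done with $(s,a)$. Otherwise, consider the infinitely many large $k$ for which it does not. For these, (7) gives $O_k\ge\kappa M_k$, and so
$$O_k\ge0,\qquad M_k\le(C+2)/\kappa.$$
For $t\notin B$ we have $|h_k(t)-h_k(s)|\to\infty$, so the bound on $M_k$ forces $p(t)=0$. Thus $p$ is supported in $B$, which is the level set of $u_k$ containing $s$. Using (9) and $O_k\ge0$, we obtain
$$r(s,a)+p\cdot h_k-h_k(s)\le r(s,a)+I_k+C\|p-p_k\|_1\le x_k(s)+\lambda_k+C\|p-p_k\|_1.$$
By (8), the right side is at most $u_k(s)$ once $(C+1)\lambda_k+C\|p-p_k\|_1\le\eta$. From then on, $p$ satisfies (U2) in every round in which $p_k$ fails (U1).

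There are finitely many pairs $(s,a)$, so $(u_k,h_k)$ is an upper certificate for all large $k$. Together with Step 1 and (8), this is the desired contradiction. ∎

### Round Bound – Theorem 2

Let $\Gamma=32n/(\mu\eta)$. In the rounds considered, $\lambda\le\Gamma^{-n}\le\eta$, so the algorithm tries $\eta$.

**The Partition.** The sorted vector $h$ has $n-1$ gaps. Hence one of the $n$ intervals $(\Gamma^i,\Gamma^{i+1}]$ with $0\le i<n$ contains no gap length. Cut $x$ at $\lambda\Gamma^i$, and put $C=n\Gamma^i\ge1$.

Entries of $h$ in the same block differ by at most $C$. Entries in different blocks differ by more than $\Gamma^{i+1}=4C/(\mu\kappa)$. So (2) holds with $z=x$, and (7) applies. Moreover,
$$0\le x-y\le C\lambda,\qquad(C+1)\lambda\le2n/\Gamma\le\eta.$$
With (1), this gives the bounds (3). Finally, if $p\in E(s,a)$ is not supported in the block $B$ of $s$, then
$$\kappa M(p)>4C\ge C+2.\tag{10}$$

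**The Lower Certificate.** Let $a$ be greedy and $p\in E(s,a)$. If $p$ is supported in $B$, then $p\cdot\ell=\ell(s)$. Otherwise (5) gives $O(p)\ge-(C+2)$, and (7) and (10) give $p\cdot\ell\ge\ell(s)$. By linearity, (L1) holds on all of $\mathcal P(s,a)$. Condition (L2) holds because $a$ is greedy.

**The Upper Certificate.** For any $(s,a)$, some minimizer $p$ of $p\cdot h$ lies in $E(s,a)$, because every minimizer is a convex combination of points of $E(s,a)$. By (6), $O(p)\le C+2$. If $p$ is not supported in $B$, then (7) and (10) give (U1). Otherwise (6) gives (U2), since
$$x(s)+\lambda\le y(s)+(C+1)\lambda\le u(s).$$

For the last claim, let $\eta$ be the largest power of two that is at most $\varepsilon/(3n+3)$. ∎

## D Total Reward and Stochastic Shortest Path – Theorem 3

**Common Notation.** At state $s$, the minimizer picks a *move* $\xi$ and the maximizer picks a move $\zeta$, both from compact sets. They determine a reward $r(s,\xi,\zeta)\ge0$ and a distribution $P(s,\xi,\zeta)$, continuously.

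In an RMDP, the agent's moves are the actions, and the environment's moves are the tuples in $\prod_a\mathcal P(s,a)$. In the $s$-rectangular case, the agent's moves are the elements of $\mathcal D(A(s))$, and the environment's moves are its admissible tuples. In all cases,
$$Tv(s)=\min_\xi\sup_\zeta\big(r(s,\xi,\zeta)+P(s,\xi,\zeta)\cdot v\big).$$
The minimum is attained by lower semicontinuity. For finite $v$, the expression equals $\max_\zeta\min_\xi$. This follows from the product structure in the first case, and from the minimax theorem in the second.

### Total Reward

**Correctness.** By backward induction, the maximizer guarantees $T^N0$ within the first $N$ steps. Rewards are nonnegative, so $T^N0\le V$.

Every candidate $u$ is nonnegative. If $Tu\le u$, let the minimizer play moves that attain $Tu$. From $X$, this keeps the play in $X$ and ensures $\mathbb E[\sum_{t<N}r_t+u(s_N)]\le u(s_0)$ for all $N$. Hence $V\le u$.

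**Convergence.** The vectors $T^N0$ increase to some $z\le V$. Where $z=\infty$ there is nothing more to prove, so assume that $X=\{s:z(s)<\infty\}$ is nonempty.

For $s\in X$, let $\xi_N$ attain $T(T^N0)(s)$, and let $\xi$ be a limit point of these moves. For $m\le N$ and every $\zeta$,
$$r(s,\xi_N,\zeta)+P(s,\xi_N,\zeta)\cdot T^m0\le z(s).$$
Let $N\to\infty$ along a subsequence with $\xi_N\to\xi$, and then let $m\to\infty$. Abbreviating $r=r(s,\xi,\zeta)$ and $P=P(s,\xi,\zeta)$, we get $r+P\cdot z\le z(s)$ for every $\zeta$. In particular, $P$ is supported in $X$.

Fix $\eta=2^{-j}$. For large $k$, the set $X$ is among those tried in Line 4, and Corollary 1 applies on $X$. It gives
$$P\cdot u-u(s)\le\alpha_s\big(P\cdot z-z(s)\big)\le-\alpha_sr\le-r$$
for every $\zeta$. So $Tu\le u$, and $u$ is accepted. On $X$ we have $u\le(1+\eta)^nx\le(1+\eta)^nz$. Since $\eta$ can be arbitrarily small, both bounds converge to $z$, and $z=V$. ∎

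### Stochastic Shortest Path

**Step 1: States of Infinite Value.** We use the standard fixpoint for almost-sure reachability; see Asadi et al. (2025) for RMDPs. Call a move $\xi$ at $s$ *$W$-safe* if $P(s,\xi,\zeta)$ is supported in $W$ for every $\zeta$.

Let $W_0=S$. To compute $W_{i+1}$, start with $Y=F$. Repeatedly add a state of $W_i$ that has a $W_i$-safe move giving $Y$ positive probability against every $\zeta$. The final $Y$ is $W_{i+1}$. Let $W$ be the set at which this decreasing sequence stabilizes.

The condition for adding a state is decided by queries:

- A minimizing agent needs an action with $\max_pp(S\setminus W_i)=0$ and $\min_pp(Y)>0$.
- A minimizing environment needs, for every action, some $p$ supported in $W_i$ with $p(Y)>0$.

Negate these conditions for $Y=W_{i+1}$. At each $s\in W_i\setminus W_{i+1}$, the maximizer then has one move under which every possible distribution has positive mass outside $W_i$ or no mass on $W_{i+1}$. Under these moves, a play from $W_i\setminus W_{i+1}$ either enters $S\setminus W_i$ with positive probability, or almost surely stays in $W_i\setminus W_{i+1}$ forever. By induction on $i$, it misses $F$ with positive probability. We therefore output $L=U=\infty$ outside $W$.

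Now restrict the model to $W$ and the minimizer to $W$-safe moves. This deletes actions or intersects uncertainty sets with $\mathcal D(W)$. The result is a closed RMDP whose queries are queries to the original one.

Guarantees of the minimizer clearly carry over to the original model. So do those of the maximizer. A maximizing environment answers a deleted action by a distribution with mass outside $W$, and a deleted distribution has such mass already. So if a deleted option is used with positive probability, the expected payoff is infinite. From now on we work in the restricted model.

**Step 2: Upper Bounds.** Let $V^\delta$ be the TR value after adding $\delta>0$ to all rewards outside $F$. The modified total reward dominates the SSP payoff on every path, so $V\le V^\delta$.

By compactness, the moves that added states to $W$ reach $F$ within $n$ steps with probability bounded away from zero. Hence $V^\delta$ is finite. As the limit of value iteration, it satisfies $V^\delta=TV^\delta+\delta$ outside $F$, and it vanishes on $F$. As $\delta\downarrow0$, it decreases to a vector $z$ with $Tz=z$ and $z=0$ on $F$.

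In round $k$, run Algorithm 2 for $\delta=2^{-k}$ until its bounds are within $\delta$ of each other. Output its upper bound $x_k$ as $U_k$. Then $V\le x_k$ and $x_k\to z$.

**Step 3: Lower Bounds.** For each $\eta\in\{2^{-1},\dots,2^{-k}\}$ and each cut partition of $x_k$, put $\ell=b^--\max_Fb^-$. Accept $\ell$ if $\ell\le T\ell$. Let $L_k$ be the entrywise maximum of $0$ and all vectors accepted so far.

If $\ell$ is accepted, the maximizer's moves attaining $T\ell$ ensure $\mathbb E[\sum_{t<N}r_t+\ell(s_N)]\ge\ell(s_0)$. If $F$ is reached almost surely, then $\limsup_N\mathbb E[\ell(s_N)]\le0$. Otherwise the expected payoff is infinite. Hence $\ell\le V$.

Now fix $\eta=2^{-j}\le1/n$, and use the partition of Corollary 1. Let $\zeta$ be an optimal move of the maximizer in $Tz(s)$. For large $k$ and every $\xi$,
$$P\cdot\ell-\ell(s)\ge\alpha_s^{-1}\big(P\cdot z-z(s)\big)\ge-r/\alpha_s\ge-r.$$
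So $\ell$ is accepted. By (1) and $\max_Fb^-\le\max_Fx_k\to0$, we get $\lim_kL_k\ge z-n\eta\|z\|$. Letting $\eta\to0$ shows that both bounds converge to $z=V$. ∎

## E Details for Section 6 – Theorem 4

In all three models, $s$ has a single action. It leads to $t$ with probability $p$, to an absorbing state $\top$ with probability $q$, and back to $s$ otherwise. The pair $(p,q)$ ranges over a compact convex set containing $(0,0)$. Plays start at $s$.

**The Replacement Argument.** Suppose that every point returned by a query at $s$ is $(0,0)$ or has $q>0$. Fix a round, and let $K'$ be the convex hull of $(0,0)$ and the finitely many points returned up to that round.

The set $K'$ lies inside the true set and contains all returned minimizers. So all answers are also valid for $K'$, including the answers $\infty$. The reported bounds must therefore be correct for the model with $K'$.

On $K'$ we have $q\ge cp$ for some $c>0$. Since $\top$ is entered at most once, all policies in that model satisfy
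$$\mathbb E[\text{number of moves from }s\text{ to }t]\le1/c.\tag{11}$$
For the set $K$ of Example 1, the supposition holds automatically.

**Part (a).** The states $s$ and $\top$ have reward $1$. State $t$ has reward $0$ and returns to $s$. The environment minimizes over
$$\{(p,q):0\le p\le\tfrac34,\ \max(0,p-\tfrac12)^2\le q\le\tfrac14\}.$$
Always choosing $(\frac12,0)$ shows that $V(s)\le2/3$.

A plain query minimizes an affine function of $(p,q)$. Suppose that $(p,0)$ with $p>0$ is a minimizer. Then $p\le\frac12$, and the lower boundary of the set is differentiable there with slope $0$. So the coefficient of $p$ vanishes, and $(0,0)$ is a minimizer too. Answer $(0,0)$ in this case.

The replacement argument now applies. By (11), the model with $K'$ almost surely visits $t$ only finitely often, so it has value $1$ at $s$. Hence $U_k(s)\ge1$.

**Part (b).** Use the set $K$. The states $s$ and $\top$ have reward $0$. State $t$ has reward $1$ and returns to $s$. The environment maximizes. Always choosing $(p,p^3)$ yields expected total reward $p^{-2}$, so $V(s)=\infty$. By (11), the model with $K'$ has value at most $1/c$. Hence $L_k(s)<\infty$.

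**Part (c).** In this model both players trade speed against a risk of absorption, a mechanism taken from the examples of Vigeral (2013) and Ziliotto (2014).

Use $K$ at $s$, and add an absorbing state $\bot$. The states $s,\top$ have reward $1$, and $t,\bot$ have reward $0$. The agent maximizes. At $t$, the environment picks $w\in[0,1]$ without seeing the action. After the agent has chosen, a coin with success probability $w$ determines the successor:

| Action at $t$ | Success | Failure |
|---|---|---|
| wait | $s$ | $t$ |
| run | $\bot$ | $s$ |

We show that the value at $s$ is $1$ with $K'$ and $0$ with $K$. This forces $U_k(s)\ge1$ and $L_k(s)\le0$.

*The value with $K'$ is $1$.* Let the agent run with probability $\beta\in(0,\frac12]$ at every step in $t$. Such a step leads to $\bot$ with probability $\beta w$, and to $s$ with probability
$$(1-\beta)w+\beta(1-w)\ge\max(\beta,w/2).$$
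The first probability is at most $2\beta$ times the second. By (11), the expected number of moves from $t$ to $s$ is at most $1/c$, so $\bot$ is reached with probability at most $2\beta/c$.

Almost surely there are finitely many stays at $t$, each of finite length. The payoff is therefore $1$ unless $\bot$ is reached. Now let $\beta\to0$.

*The value with $K$ is $0$.* Fix $\delta\in(0,\frac12]$. During the $i$-th stay at $s$, the environment plays $(p_i,p_i^3)$ with $p_i=\delta i^{-2/3}$. During the $i$-th stay at $t$, it plays $w=1/i$. Then $\top$ is reached with probability at most $\sum_ip_i^2\le4\delta^2$.

Fix any agent policy, and sample the coins for all stays independently in advance. Let $H_i$ be the length of the $i$-th stay at $s$. Let $G_i$ be the index of the first successful coin for the $i$-th stay at $t$. That stay lasts at most $G_i$ steps, and exactly $G_i$ steps if the agent does not run. Almost every play that is never absorbed thus has infinitely many stays. Three further facts hold almost surely.

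1. We have $\sum_{i\le N+1}H_i=o(N^2)$. Indeed, $\mathbb E[H_i]\le i^{2/3}/\delta$, so $\sum_iH_i/i^2$ is finite, and Kronecker's lemma applies.
2. The set $J$ of stays in which the agent runs has density zero. Indeed, $\mathbb E[\sum_{i\in J}1/i]$ is the probability of reaching $\bot$, so the sum is finite, and Kronecker's lemma applies again.
3. At least $N/4-o(N)$ indices $i\in(N/2,N]$ have $G_i\ge i/2$. Indeed, these events are independent and have probability at least $1/2$, so the strong law of large numbers applies.

By facts 2 and 3, an unabsorbed play spends at least $N^2/16-o(N^2)$ steps in its first $N$ stays at $t$. By fact 1, it collects reward $o(N^2)$ up to the end of the next stay at $t$. Its average reward therefore tends to $0$.

Plays absorbed in $\bot$ also have payoff $0$. Hence $V(s)\le4\delta^2$ for every $\delta$, and so $V(s)=0$. ∎
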